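\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Short Complexity Proof for the Homogeneous Second-Order\\ Descent Ascent Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Xu and Zhang proved that their Homogeneous Second-order Descent Ascent (HSDA) algorithm reaches an $\mathcal{O}(\eps,\sqrt{\eps})$-second-order stationary point of a nonconvex-strongly concave minimax problem in $\mathcal{O}(\eps^{-3/2})$ iterations. We give a much shorter proof of this theorem. The main task is to bound the smallest eigenvalue of the homogenized matrix at the last iteration. We do this in one line, by substituting one block row of the eigenvalue equation into the other. No Schur complement, auxiliary quadratic equation or gradient estimate is needed, and a vanishing gradient is not a special case. The iteration bound is unchanged and the stationarity constants are slightly smaller. The same two rows also give the high-probability theorem for the inexact variant (IHSDA), and we prove the required Lanczos estimates directly.
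\end{abstract}

\section{Introduction}

The subject of this paper is the minimax problem
\begin{equation}\label{P}
\min_{x\in\R^n}\max_{y\in\R^m} f(x,y),\tag{P}
\end{equation}
in which $f$ is smooth and strongly concave in $y$, with no convexity assumed in $x$. Solving \eqref{P} amounts to minimizing the value function
\begin{equation}
\F(x):=\max_{y\in\R^m}f(x,y).
\end{equation}
Adversarial and distributionally robust training are typical sources of such problems \cite{sinha}.

First-order methods find a point with $\|\nabla\F(x)\|\le\eps$ in $\tilde{\mathcal O}(\eps^{-2})$ iterations \cite{lin}. Second-order methods need only $\tilde{\mathcal O}(\eps^{-3/2})$ iterations, and they also control the negative curvature of $\F$. This was shown for cubic regularization by Luo et al.\ \cite{luo} and Chen et al.\ \cite{chen}, and for trust-region methods by Yao and Xu \cite{yao} and Wang and Xu \cite{wang}. More recently, Ma et al.\ \cite{ma} gave a single-loop Newton method, and Zhou et al.\ \cite{zhou} obtained a near-optimal dependence on the condition number.

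Chen, Xu and Zhang \cite{cxz} attained the $\eps^{-3/2}$ rate with one eigenvalue problem per iteration. Their HSDA algorithm adapts the homogeneous second-order descent method (HSODM) of Zhang et al.\ \cite{hsodm} to \eqref{P}. As for HSODM, the analysis shows that a long direction decreases $\F$ and that a short one leads to a stationary point. The second claim is the harder one, because it requires the smallest eigenvalue $-\delta_t$ of the homogenized matrix to be of order $\sqrt\eps$. In \cite[Lemma~2.6]{cxz}, a Schur complement argument bounds $\delta_t$ from below through the root of an auxiliary quadratic. This yields an upper bound on the gradient, which in turn bounds $\delta_t$ from above, and the case of a zero gradient is treated separately. The same quadratic appears in the later extension of HSODM by Pei et al.\ \cite[Lemma~7]{pei}. The subspace analysis of Higuchi et al.\ \cite[Lemmas~3.2 and~3.3]{higuchi} also bounds the gradient first.

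\subsection{Contributions}
We show that $\delta_t$ can be bounded without estimating the gradient. If $[s;1]$ is an eigenvector of $\left[\begin{smallmatrix}H&g\\ g^\top&-\alpha\end{smallmatrix}\right]$ for the eigenvalue $-\delta$, then
\begin{equation}\label{key}
\delta-\alpha=-g^\top s=s^\top(H+\delta I)s\le(\|H\|+\delta)\|s\|^2 .
\end{equation}
For $\|s\|^2\le1/2$ this is already the bound required. We also merge the three cases of the descent estimate into one computation. Finally, we expand $\F$ at the current iterate only, so that the maximization variable need not be followed through the last step. The eigenvalue analysis thereby shrinks to Lemma~\ref{lem:step}, and the main theorem \cite[Theorem~2.1]{cxz} follows for the same algorithm and parameters (Theorem~\ref{thm:exact}). We prove the standard preliminary facts too, so Section~\ref{sec:exact} relies only on calculus and on the convergence rate of Nesterov's method.

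Section~\ref{sec:inexact}, which the main theorem does not need, treats \cite[Theorem~3.1]{cxz} on IHSDA. There a one-line residual estimate that involves no eigenvalue gap replaces the gap-dependent estimate imported from \cite{hsodm}.

The algorithms, their parameters and the division into long and short directions come from \cite{cxz,hsodm}. The equalities in \eqref{key} are a form of the classical secular equation of a bordered matrix, used for trust-region subproblems by Sorensen \cite{sorensen} and by Rendl and Wolkowicz \cite{rendl}. Our observation is that they settle the termination analysis directly.

\medskip\noindent{\bfseries Notation}.
We keep the symbols of \cite{cxz}. Norms are Euclidean or spectral, $[a;b]$ stacks $a$ above $b$, and $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of a symmetric matrix. We set $\operatorname{sgn}(0)=1$, and $\tilde{\mathcal O}$ suppresses logarithmic factors. Further, $y^*(x):=\arg\max_y f(x,y)$, $g:=\nabla_xf$ and $H:=\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$.

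\section{The Homogeneous Second-Order Descent Ascent Algorithm}\label{sec:exact}

At iteration $t$, HSDA computes an approximation $y_t$ of $y^*(x_t)$ and forms
\[
g_t:=g(x_t,y_t),\qquad H_t:=H(x_t,y_t),\qquad
G_t(\alpha):=\begin{bmatrix}H_t&g_t\\ g_t^\top&-\alpha\end{bmatrix}.
\]
It then solves the subproblem
\begin{equation}\label{sub}
\min_{\|[u;v]\|\le1}\ [u;v]^\top G_t(\alpha)[u;v]
\end{equation}
and converts a solution $[u_t;v_t]\in\R^n\times\R$ into the direction
\begin{equation}\label{dir}
s_t=\begin{cases}u_t/v_t,&|v_t|\ge\omega,\\ \operatorname{sgn}(-g_t^\top u_t)\,u_t,&|v_t|<\omega.\end{cases}
\end{equation}
Algorithm~\ref{alg:exact} records the method, with the stopping test analyzed in \cite{cxz}.

\begin{algorithm}[ht]
\caption{HSDA \cite[Algorithm~1]{cxz}}\label{alg:exact}
\begin{description}
\item[Step 1:] Choose $x_1$, $y_0$, $\eta_1$, $\eta_2$, $\{N_t\}$, $\alpha$, $\Lambda$ and $\omega\in(0,1/2)$. Let $t=1$.
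\item[Step 2:] Starting from $y^t_0=\tilde y^t_0=y_{t-1}$, obtain $y_t:=y^t_{N_t}$ from the recursion
\[
y^t_{i+1}=\tilde y^t_i+\eta_1\nabla_yf(x_t,\tilde y^t_i),\qquad
\tilde y^t_{i+1}=y^t_{i+1}+\eta_2(y^t_{i+1}-y^t_i).
\]
\item[Step 3:] Find a solution $[u_t;v_t]$ of \eqref{sub}.
\item[Step 4:] Form $s_t$ by \eqref{dir}.
\item[Step 5:] If $|v_t|>1/\sqrt{1+\Lambda^2}$, return $x_{t+1}=x_t+s_t$. If not, let $x_{t+1}=x_t+\Lambda s_t/\|s_t\|$, increase $t$ by one and repeat from Step 2.
\end{description}
\end{algorithm}

\subsection{Complexity Analysis}
Our hypotheses are those of \cite[Assumption~2.1]{cxz}.

\begin{ass}\label{ass:f}
The function $f$ is $\mu$-strongly concave in $y$. Its gradient is $\ell_1$-Lipschitz, and each of the four blocks of its Hessian is $\ell_2$-Lipschitz. Moreover, $\F\ge\F_{\inf}>-\infty$.
\end{ass}

Put $\kappa:=\ell_1/\mu$, $L_1:=\ell_1(1+\kappa)$, $L_H:=\ell_2(1+\kappa)^2$ and $L_2:=\ell_2(1+\kappa)^3$. The first two lemmas collect known facts that do not involve the subproblem \cite{chen,luo,wang}.

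\begin{lem}\label{lem:smooth}
Under Assumption~\ref{ass:f}, $H$ is $L_H$-Lipschitz with $\|H\|\le L_1$, and $y^*$ is $\kappa$-Lipschitz. Furthermore, $\nabla\F(x)=g(x,y^*(x))$ and $\nabla^2\F(x)=H(x,y^*(x))$, and $\nabla^2\F$ is $L_2$-Lipschitz.
\end{lem}

\begin{proof}
The matrix $J:=-(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$ has norm at most $\kappa$, so $H=\nabla^2_{xx}f+\nabla^2_{xy}f\,J$ has norm at most $L_1$. By the implicit function theorem applied to $\nabla_yf(x,y^*(x))=0$, the Jacobian of $y^*$ is $J(x,y^*(x))$. Hence $y^*$ is $\kappa$-Lipschitz, and the chain rule gives both derivative formulas. The matrix $W:=[I;J]$ satisfies $\nabla^2f\,W=[H;0]$, so for all $z,z'\in\R^{n+m}$,
\[
H(z)-H(z')=W(z')^\top\big(\nabla^2f(z)-\nabla^2f(z')\big)W(z).
\]
Expanding in blocks bounds the norm of this matrix by $\ell_2(1+2\kappa+\kappa^2)\|z-z'\|=L_H\|z-z'\|$. Composition with $x\mapsto(x,y^*(x))$ costs a further factor $1+\kappa$.
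\end{proof}

\begin{defi}
Given constants $c_1,c_2>0$ independent of $\eps$, we call $x$ an $\mathcal O(\eps,\sqrt\eps)$-second-order stationary point if $\|\nabla\F(x)\|\le c_1\eps$ and $\nabla^2\F(x)\succcurlyeq-c_2\sqrt\eps\,I$. We write $T(\eps)$ for the first $t$ such that $x_{t+1}$ has this property.
\end{defi}

For the rest of the paper, the parameters are chosen as in \cite[Theorem~2.1 and Lemma~2.3]{cxz}:
\begin{gather}
0<\eps\le \frac{L_2}{2},\qquad \alpha=\sqrt{L_2\eps},\qquad \Lambda=\sqrt{\eps/L_2},\qquad \eps_1=\frac{\eps}{12},\qquad \eps_2=\frac{\alpha}{12},\label{par1}\\
\eta_1=\frac1{\ell_1},\qquad \eta_2=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad N_t\ge2\sqrt\kappa\,\log\frac{\sqrt{\kappa+1}\,D_t}{A}.\label{par2}
\end{gather}
Here $A:=\min\{\eps_1/\ell_1,\eps_2/(2L_H)\}$, $D_1:=\|y_0-y^*(x_1)\|$, and $D_t:=A+\kappa\|x_t-x_{t-1}\|$ for $t\ge2$. We use the relations
\[
L_2\Lambda=\alpha,\qquad \alpha\Lambda=\eps,\qquad \Lambda^2\le1/2
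\]
without comment. The next lemma compares $\F$ with the model $E_t(d):=g_t^\top d+\frac12d^\top H_td$.

\begin{lem}\label{lem:model}
Under Assumption~\ref{ass:f}, for every iteration $t$ and every $d$ with $\|d\|\le\Lambda$,
\begin{subequations}
\begin{align}
\F(x_t+d)-\F(x_t)&\le E_t(d)+\tfrac7{24}\eps\Lambda,\label{m0}\\
\|\nabla\F(x_t+d)\|&\le\|g_t+H_td\|+\tfrac23\eps,\label{m1}\\
\nabla^2\F(x_t+d)&\succcurlyeq H_t-\tfrac{13}{12}\alpha I.\label{m2}
\end{align}
\end{subequations}
\end{lem}

\begin{proof}
Step 2 is Nesterov's method for the $\mu$-strongly convex, $\ell_1$-smooth function $-f(x_t,\cdot)$. Its rate (see \cite{nesterov} or \cite[Theorem~3.18]{bubeck}) and strong concavity give
\[
\tfrac\mu2\|y_t-y^*(x_t)\|^2\le\F(x_t)-f(x_t,y_t)\le\tfrac{\mu+\ell_1}2\exp(-N_t/\sqrt\kappa)\,\|y_{t-1}-y^*(x_t)\|^2 .
\]
By \eqref{par2} and induction on $t$, we have $\|y_{t-1}-y^*(x_t)\|\le D_t$ and $\|y_t-y^*(x_t)\|\le A$. Lemma~\ref{lem:smooth} then yields $\|g_t-\nabla\F(x_t)\|\le\eps_1$ and $\|H_t-\nabla^2\F(x_t)\|\le\eps_2$. Expand $\F$, $\nabla\F$ and $\nabla^2\F$ at $x_t$ by Taylor's formula, and replace the derivatives at $x_t$ by $g_t$ and $H_t$. The three errors are at most
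\[
\eps_1\Lambda+\tfrac{\eps_2}2\Lambda^2+\tfrac{L_2}6\Lambda^3=\tfrac7{24}\eps\Lambda,\qquad
\eps_1+\eps_2\Lambda+\tfrac{L_2}2\Lambda^2=\tfrac23\eps,\qquad
\eps_2+L_2\Lambda=\tfrac{13}{12}\alpha.\qedhere
\]
\end{proof}

We now come to the subproblem. The following lemma is all that we need to know about it.

\begin{lem}\label{lem:step}
Let Assumption~\ref{ass:f} hold, and put $\delta_t:=-\lambda_1(G_t(\alpha))$ and $d_t:=x_{t+1}-x_t$.
\begin{itemize}
\item[(1)] If $|v_t|\le1/\sqrt{1+\Lambda^2}$, then $\|d_t\|=\Lambda$ and $E_t(d_t)\le-\frac12\eps\Lambda$.
\item[(2)] Otherwise $\|d_t\|<\Lambda$, $\ g_t+H_td_t=-\delta_td_t$, $\ H_t\succcurlyeq-\delta_tI$, and $\alpha\le\delta_t\le2\alpha+2L_1\Lambda^2$.
\end{itemize}
\end{lem}

\begin{proof}
We omit the index $t$. The diagonal blocks of $G(\alpha)+\delta I\succcurlyeq0$ show that $H\succcurlyeq-\delta I$ and $\delta\ge\alpha>0$. As the smallest eigenvalue is negative, the minimizer $[u;v]$ is a unit eigenvector for it. The condition in (1) therefore reads $\Lambda|v|\le\|u\|$, and it forces $u\ne0$. In both cases $d=\sigma u$ for a scalar $\sigma$. With $\theta:=\sigma v$, the two block rows of the eigenvalue equation are
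\begin{equation}\label{rows}
(H+\delta I)d=-\theta g,\qquad g^\top d=\theta(\alpha-\delta).
\end{equation}

(1) Here $\|d\|=\Lambda$, so $|\theta|=\Lambda|v|/\|u\|\le1$. Also $g^\top d\le0$: either \eqref{dir} chooses the sign to ensure this, or $\theta>0$ and the second row applies. By the first row,
\[
E(d)=\big(1-\tfrac\theta2\big)g^\top d-\tfrac\delta2\Lambda^2\le-\tfrac\alpha2\Lambda^2=-\tfrac12\eps\Lambda .
\]

(2) Here $|v|>\sqrt{2/3}>\omega$, so $d=u/v$, $\theta=1$ and $\|d\|<\Lambda$. The first row says that $g+Hd=-\delta d$. Substituting it into the second row gives
\[
\delta-\alpha=-g^\top d=d^\top Hd+\delta\|d\|^2\le L_1\Lambda^2+\tfrac12\delta .\qedhere
\]
\end{proof}

Let $\widetilde T(\eps)$ be the first $t$ with $|v_t|>1/\sqrt{1+\Lambda^2}$, that is, the iteration at which HSDA stops.

\begin{thm}\label{thm:exact}
Let Assumption~\ref{ass:f} hold, and run HSDA with the parameters \eqref{par1}--\eqref{par2} and any $\omega\in(0,1/2)$. Its output $\bar x:=x_{\widetilde T(\eps)+1}$ satisfies
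\begin{equation}\label{sosp}
\|\nabla\F(\bar x)\|\le\Big(\frac{\sqrt2L_1}{L_2}+\frac83\Big)\eps,\qquad
\nabla^2\F(\bar x)\succcurlyeq-\Big(\frac{\sqrt2L_1}{L_2}+\frac{37}{12}\Big)\sqrt{L_2\eps}\,I .
\end{equation}
With $T(\eps)$ defined by these constants or by any larger ones,
\begin{equation}\label{count}
T(\eps)\le\widetilde T(\eps)\le1+\frac{24\sqrt{L_2}}5\big(\F(x_1)-\F_{\inf}\big)\eps^{-3/2}.
\end{equation}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:step}(1) and \eqref{m0}, every iteration that does not stop lowers $\F$ by at least $(\frac12-\frac7{24})\eps\Lambda=\frac5{24}\eps^{3/2}/\sqrt{L_2}$. Since $\F\ge\F_{\inf}$, the bound on $\widetilde T(\eps)$ follows. At $t=\widetilde T(\eps)$, Lemma~\ref{lem:step}(2), \eqref{m1} and \eqref{m2} give
\[
\|\nabla\F(\bar x)\|\le\delta_t\Lambda+\tfrac23\eps,\qquad
\nabla^2\F(\bar x)\succcurlyeq-\big(\delta_t+\tfrac{13}{12}\alpha\big)I,
\]
where $\delta_t\le2\alpha+2L_1\Lambda^2\le(2+\sqrt2L_1/L_2)\alpha$. This proves \eqref{sosp}, and hence $T(\eps)\le\widetilde T(\eps)$.
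\end{proof}

\begin{rem}
Theorem~\ref{thm:exact} implies \cite[Theorem~2.1]{cxz}. The bound \eqref{count} is the same. Since $L_H(1+\kappa)=L_2$, the stationarity bounds stated there are \eqref{sosp} with the larger numbers $17/6$ and $19/6$ in place of $8/3$ and $37/12$. The additional hypothesis $\eps\le1$ made there is not needed.
\end{rem}

\section{The Inexact Homogeneous Second-Order Descent Ascent Algorithm}\label{sec:inexact}

IHSDA replaces the exact eigenvector by the output of a randomized Lanczos solver. A \emph{call} to the solver, with parameter $\alpha_t$ and tolerance $e_t$, returns a number $\zeta_t$ and a unit vector $z_t=[\hat u_t;\hat v_t]$ with
\begin{equation}\label{ritz}
G_t(\alpha_t)z_t+\zeta_tz_t=r_t=[k_t;\varrho_t],\qquad z_t^\top r_t=0 .
\end{equation}
Thus $-\zeta_t$ is the Rayleigh quotient of $z_t$, and $\zeta_t\le\delta_t:=-\lambda_1(G_t(\alpha_t))$. With $B_g$ as in Assumption~\ref{ass:g} below, we abbreviate
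\[
B_t:=L_1+\alpha_t+B_g,\qquad \beta_t:=2\|g_t\|\Lambda+L_1\Lambda^2,\qquad C:=(L_1+2B_g)/L_2 .
\]

\begin{algorithm}[ht]
\caption{IHSDA \cite[Algorithm~2]{cxz}}\label{alg:inexact}
\begin{description}
\item[Steps 1, 2:] As in Algorithm~\ref{alg:exact}, with $\omega\in(1/4,1/2)$.
\item[Step 3:] Let $\alpha_t=e_t=\alpha$.

\textbf{(3a)} Call the solver. If $|\hat v_t|\le1/\sqrt{1+\Lambda^2}$, continue with Step 4.

\textbf{(3b)} If $\|k_t\|\le\eps/2$, return $x_{t+1}=x_t+\hat u_t/\hat v_t$. If not, make the following updates, in this order, and repeat (3a):
\[
\alpha_t=3\alpha+\beta_t+\zeta_t\Lambda^2,\qquad e_t=\min\big\{\eps/4,\ \alpha\eps^2/(64B_t^2)\big\}.
\]
\item[Step 4:] Form $s_t$ by applying \eqref{dir} to $[\hat u_t;\hat v_t]$.
\item[Step 5:] Let $x_{t+1}=x_t+\Lambda s_t/\|s_t\|$, increase $t$ by one and repeat from Step 2.
\end{description}
\end{algorithm}

\subsection{Complexity Analysis}
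Lemma~\ref{lem:model} concerns only Step 2, so it remains valid. As in \cite{cxz}, one more hypothesis is made.

\begin{ass}\label{ass:g}
There is a constant $B_g$ with $\|g_t\|\le B_g$ at all iterations.
\end{ass}

It follows that $\beta_t\le C\alpha$, and that $\|G_t(\alpha_t)\|\le B_t$ whenever $\alpha_t\ge0$. We say that a call is \emph{successful} if
\begin{equation}\label{success}
\delta_t-\zeta_t\le e_t,\qquad \alpha_t-\zeta_t\le\xi,\qquad|\varrho_t|\le\xi,\qquad\text{where }\xi:=\eps\Lambda/48<\alpha .
\end{equation}
In particular, $\zeta_t>0$ after a successful call with $\alpha_t\ge\alpha$. For any multiple $[d;\theta]=\sigma z_t$, the two rows of \eqref{ritz} and the Rayleigh quotient give
\begin{gather}
(H_t+\zeta_tI)d=-\theta g_t+\sigma k_t,\qquad g_t^\top d=\theta(\alpha_t-\zeta_t)+\sigma\varrho_t,\label{irows}\\
d^\top H_td+2\theta g_t^\top d-\alpha_t\theta^2=-\zeta_t(\|d\|^2+\theta^2).\label{ray}
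\end{gather}
We begin with long directions.

\begin{lem}\label{lem:long}
Under Assumption~\ref{ass:f}, a successful call with $\alpha_t\ge\alpha$ and $|\hat v_t|\le1/\sqrt{1+\Lambda^2}$ leads to $\F(x_{t+1})\le\F(x_t)-\eps\Lambda/6$.
\end{lem}

\begin{proof}
Write $d:=x_{t+1}-x_t=\sigma\hat u_t$ and $\theta:=\sigma\hat v_t$. As before, $\|d\|=\Lambda$ and $|\theta|\le1$. By \eqref{ray},
\[
E_t(d)=(1-\theta)g_t^\top d+\tfrac12(\Lambda^2+\theta^2)(\alpha_t-\zeta_t)-\tfrac12\alpha_t\Lambda^2 .
\]
If $|\hat v_t|<\omega$, the first term is nonpositive by \eqref{dir}. Otherwise $\theta\in(0,1]$ and $|\hat v_t|>1/4$, and by \eqref{irows} this term equals $\theta(1-\theta)(\alpha_t-\zeta_t+\varrho_t/\hat v_t)\le5\xi/4$. The second term is at most $3\xi/4$. Hence $E_t(d)\le2\xi-\frac12\eps\Lambda=-\frac{11}{24}\eps\Lambda$, and \eqref{m0} finishes the proof.
\end{proof}

Short directions lead either to termination or to a single repetition of the call.

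\begin{lem}\label{lem:short}
Let Assumptions~\ref{ass:f} and~\ref{ass:g} hold. Suppose that the first call of iteration $t$ is successful, and that so is the second if there is one.
\begin{itemize}
\item[(1)] These calls have $\alpha\le\alpha_t\le(4+2C)\alpha$, and there is no third call.
\item[(2)] If IHSDA stops at iteration $t$, then
\begin{equation}\label{isosp}
\|\nabla\F(x_{t+1})\|\le(6+3C)\eps,\qquad\nabla^2\F(x_{t+1})\succcurlyeq-(7+3C)\sqrt{L_2\eps}\,I .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Whenever a successful call with $\alpha_t\ge\alpha$ reaches Step (3b), the vector $d=\hat u_t/\hat v_t$ has norm less than $\Lambda$. Then \eqref{ray} with $\theta=1$ gives
\begin{equation}\label{zeta}
0<\zeta_t\le\alpha_t+\beta_t .
\end{equation}

(1) The first call has $\alpha_t=\alpha$. Applying \eqref{zeta} to it shows that a second call has
\begin{equation}\label{second}
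3\alpha+\beta_t\le\alpha_t\le3\alpha+\beta_t+\tfrac12(\alpha+\beta_t)\le(4+2C)\alpha .
\end{equation}
For this second call put $M:=G_t(\alpha_t)+\delta_tI$, so that $0\preccurlyeq M\preccurlyeq2B_tI$. The residual $r_t$ is the component of $Mz_t$ orthogonal to $z_t$. Since $B_t\ge\alpha$,
\[
\|k_t\|^2\le\|Mz_t\|^2\le2B_t\,z_t^\top Mz_t=2B_t(\delta_t-\zeta_t)\le2B_te_t\le\eps^2/32 .
\]
The test in Step (3b) therefore cannot fail a second time.

(2) At the last call, $\zeta_t\le(4+3C)\alpha$ by (1) and \eqref{zeta}. Also $e_t\le\alpha$, because $\eps/4\le\alpha$, and $|\hat v_t|>1/2$. For $d=\hat u_t/\hat v_t$, the first row of \eqref{irows} and \eqref{success} give
\[
\|g_t+H_td\|=\|k_t/\hat v_t-\zeta_td\|\le(5+3C)\eps,\qquad H_t\succcurlyeq-\delta_tI\succcurlyeq-(5+3C)\alpha I .
\]
Now apply \eqref{m1} and \eqref{m2}.
\end{proof}

It remains to see that calls are likely to succeed. The solver in \cite{cxz} is the Lanczos method with a skewed random start \cite[Algorithm~4]{hsodm}. In the form used in \cite[Section~3]{cxz}, its guarantee \cite[Theorems~5 and~6]{hsodm} is that, for $p\in(\exp(-n),1)$, a call satisfies
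\begin{equation}\label{cited}
\delta_t-\zeta_t\le e_t,\qquad\zeta_t\ge\alpha_t,\qquad|\varrho_t|\le\eps^2/(16L_2^2)
\end{equation}
with probability at least $1-4p$. For $\eps\le L_2^3/36$, as assumed in \cite{cxz}, we have $\Lambda\le L_2/6$ and so $\eps^2/(16L_2^2)=\Lambda^4/16\le\xi/2$. Thus \eqref{cited} implies \eqref{success}.

Because \eqref{success} is weaker than \eqref{cited}, this citation can also be avoided. The next lemma verifies \eqref{success} directly for an explicit skewing factor and number of steps. The skewed start is the idea of \cite{hsodm}, and the Chebyshev argument is the usual one for randomized Lanczos methods \cite{kw}.

\begin{lem}\label{lem:lanczos}
Let Assumptions~\ref{ass:f} and~\ref{ass:g} hold. Consider the first call of an iteration, or a second call that follows a successful one. For $p\in(0,1/4)$ put
\[
R:=\sqrt{(n+1)/p^3},\qquad\Psi:=2B_tR/\xi,\qquad j:=\Big\lceil\sqrt{B_t/\alpha}\,\log\big(4\Psi R\sqrt{B_t/e_t}\big)\Big\rceil .
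\]
Draw a fresh standard Gaussian vector $b\in\R^{n+1}$ and let $q:=[b_1;\dots;b_n;\Psi b_{n+1}]$. Let $z_t$ be the Lanczos output, that is, a unit vector minimizing the Rayleigh quotient of $G:=G_t(\alpha_t)$ on $\mathcal K:=\operatorname{span}\{q,Gq,\dots,G^jq\}$. Then the call is successful with probability at least $1-3p$.
\end{lem}

\begin{proof}
Let $M:=G+\delta_tI$ and fix a unit vector $\chi$ in its kernel. Since $\Psi\ge1$, both $b_{n+1}$ and $\chi^\top q$ are centered Gaussians of variance at least one. Each therefore has modulus below $p$ with probability at most $p$. By Markov's inequality, $\|b\|^2>p^2R^2$ with probability at most $p$. Outside these three events, $\|q\|\le\Psi R|\chi^\top q|$, and $q$ is a multiple of a vector $[w;1]$ with $\|w\|\le R/\Psi=\xi/(2B_t)\le1$.

By the minimality of $z_t$, the residual $r_t$ is orthogonal to $\mathcal K$. Since $[w;1]\in\mathcal K$ and $\|r_t\|\le\|Gz_t\|\le B_t$,
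\[
|\varrho_t|=|k_t^\top w|\le B_t\|w\|\le\xi,\qquad
\alpha_t-\zeta_t\le\frac{w^\top(H_t+\alpha_tI)w+2g_t^\top w}{1+\|w\|^2}\le2B_t\|w\|\le\xi .
\]

Next, the spectrum of $M$ lies in $[0,e_t/2]\cup[\alpha/2,2B_t]$. For a first call this is clear, since $e_t=\alpha$. For a second call, \eqref{success} and \eqref{zeta} applied to the first one give $\lambda_1(H_t)\ge-2\alpha-\beta_t$. Cauchy interlacing, $\delta_t\ge\alpha_t$ and \eqref{second} then yield $\lambda_2(M)\ge\lambda_1(H_t)+\alpha_t\ge\alpha$.

For $0<a<a'$, a rescaled Chebyshev polynomial $\phi$ of degree $j$ has $\phi(0)=1$ and $|\phi|\le2\exp(-2j\sqrt{a/a'})$ on $[a,a']$ \cite[Section~6.11]{saad}. Take $[a,a']=[\alpha/2,2B_t]$ and $h:=\phi(M)q\in\mathcal K$. Then $\|h\|\ge|\chi^\top h|=|\chi^\top q|$. Splitting $h$ along the two parts of the spectrum, we obtain
\[
\delta_t-\zeta_t\le\frac{h^\top Mh}{\|h\|^2}\le\frac{e_t}2+8B_t\Psi^2R^2\exp\big(-2j\sqrt{\alpha/B_t}\big)\le e_t .\qedhere
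\]
\end{proof}

Let $\hat T(\eps)$ be the iteration at which IHSDA stops, and define $T(\eps)$ with the constants in \eqref{isosp}.

\begin{thm}\label{thm:inexact}
Let Assumptions~\ref{ass:f} and~\ref{ass:g} hold, let $p\in(0,1/4)$, and run IHSDA with the parameters \eqref{par1}--\eqref{par2}. Use either the solver of Lemma~\ref{lem:lanczos} or, if $p>\exp(-n)$ and $\eps\le\min\{L_2^3/36,1\}$, that of \cite[Algorithm~4]{hsodm}. Put
\[
K_\eps:=1+6\sqrt{L_2}\big(\F(x_1)-\F_{\inf}\big)\eps^{-3/2}.
\]
Then, with probability at least $(1-4p)^{2K_\eps}$, we have $T(\eps)\le\hat T(\eps)\le K_\eps$ and the output is an $\mathcal O(\eps,\sqrt\eps)$-second-order stationary point satisfying \eqref{isosp}.
\end{thm}

\begin{proof}
Let $K:=\lfloor K_\eps\rfloor$. As long as all calls have succeeded, the next one is a first or second call by Lemma~\ref{lem:short}(1). It therefore succeeds with conditional probability at least $1-4p$. So with probability at least $(1-4p)^{2K}\ge(1-4p)^{2K_\eps}$, there is no failure among the first $2K$ calls, and these include all calls of the first $K$ iterations.

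Suppose that this event occurs and that none of these iterations stops. By Lemma~\ref{lem:long}, $K\eps\Lambda/6\le\F(x_1)-\F_{\inf}$. This means $K\le K_\eps-1$, which is false. Hence $\hat T(\eps)\le K$, and Lemma~\ref{lem:short}(2) gives \eqref{isosp}.
\end{proof}

\begin{rem}
This recovers \cite[Theorem~3.1]{cxz} with the same $K_\eps$ and the same probability. The proof given there also derives the iteration bound on the event that the Lanczos calls succeed. On that event $B_t=\mathcal O(L_1+B_g+\alpha)$ by Lemma~\ref{lem:short}(1), and a call as in Lemma~\ref{lem:lanczos} uses at most $j+1$ products with $H_t$. The total number of these Hessian-vector products is thus
\[
\tilde{\mathcal O}\Big(K_\eps\sqrt{(L_1+B_g+\alpha)/\alpha}\Big),
\]
which is the $\tilde{\mathcal O}(\eps^{-7/4})$ bound of \cite[Remark~3.1]{cxz}.
\end{rem}

\section{Conclusions}
The complexity theorem for HSDA follows from Taylor's formula and the two block rows of an eigenvalue equation. The rows give descent along long directions, and eliminating the gradient between them bounds the eigenvalue when the direction is short. With a residual added, they also cover IHSDA. Lemma~\ref{lem:step} uses nothing about $f$ beyond $H_t\preccurlyeq L_1I$, so the same argument applies to HSODM for ordinary minimization.

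\begin{thebibliography}{99}\small
\bibitem{bubeck} Bubeck, S.: Convex optimization: algorithms and complexity. Found. Trends Mach. Learn. \textbf{8}, 231--357 (2015)
\bibitem{cxz} Chen, J.-H., Xu, Z., Zhang, H.-L.: A homogeneous second-order descent ascent algorithm for nonconvex-strongly concave minimax problems. arXiv:2602.14058 (2026)
\bibitem{chen} Chen, Z., Hu, Z., Li, Q., Wang, Z., Zhou, Y.: A cubic regularization approach for finding local minimax points in nonconvex minimax optimization. Trans. Mach. Learn. Res. (2023)
\bibitem{higuchi} Higuchi, R., Poirion, P.-L., Takeda, A.: Improving convergence guarantees of random subspace second-order algorithm for nonconvex optimization. In: ICLR (2025). arXiv:2406.14337
\bibitem{kw} Kuczy\'nski, J., Wo\'zniakowski, H.: Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl. \textbf{13}, 1094--1122 (1992)
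\bibitem{lin} Lin, T., Jin, C., Jordan, M.I.: Near-optimal algorithms for minimax optimization. In: COLT, pp. 2738--2779 (2020)
\bibitem{luo} Luo, L., Li, Y., Chen, C.: Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. In: NeurIPS (2022)
\bibitem{ma} Ma, B., Xiao, N., Zhang, J.: A single-loop regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2606.07003 (2026)
\bibitem{nesterov} Nesterov, Y.: Lectures on Convex Optimization, 2nd edn. Springer (2018)
\bibitem{pei} Pei, Y., Lin, Y., Louzeiro, M.S., Zhu, D.: A second-order algorithm based on affine scaling interior-point methods for nonlinear optimization with bound constraints. arXiv:2603.05022 (2026)
\bibitem{rendl} Rendl, F., Wolkowicz, H.: A semidefinite framework for trust region subproblems with applications to large scale minimization. Math. Program. \textbf{77}, 273--299 (1997)
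\bibitem{saad} Saad, Y.: Iterative Methods for Sparse Linear Systems, 2nd edn. SIAM (2003)
\bibitem{sinha} Sinha, A., Namkoong, H., Duchi, J.: Certifying some distributional robustness with principled adversarial training. In: ICLR (2018)
\bibitem{sorensen} Sorensen, D.C.: Minimization of a large-scale quadratic function subject to a spherical constraint. SIAM J. Optim. \textbf{7}, 141--161 (1997)
\bibitem{wang} Wang, J.-L., Xu, Z.: Gradient norm regularization second-order algorithms for solving nonconvex-strongly concave minimax problems. arXiv preprint (2024)
\bibitem{yao} Yao, T., Xu, Z.: Two trust region type algorithms for solving nonconvex-strongly concave minimax problems. arXiv preprint (2024)
\bibitem{hsodm} Zhang, C., He, C., Jiang, Y., Xue, C., Jiang, B., Ge, D., Ye, Y.: A homogeneous second-order descent method for nonconvex optimization. Math. Oper. Res. (2025). arXiv:2211.08212
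\bibitem{zhou} Zhou, Q., Chen, L., Luo, L., Liu, C.: Envelope cubic regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2610.20345 (2026)
\end{thebibliography}

\end{document}
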